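\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{A short proof of Dorobantu's optimal stopping theorem\\
for L\'evy processes and affine functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a L\'evy process, $V=ve^X$ and $v,r,\alpha,c>0$, with
$\E(e^{X_1})<e^r$. We give a short proof of Dorobantu's theorem on stopping
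the flow $\alpha V_s-c$ discounted at rate $r$: the smallest optimal stopping
time is a hitting time, whose level is given by a limit involving two Laplace
transforms. The proof averages the Laplace transforms of the hitting times
over their level, and its only probabilistic tool is the strong Markov
property. It does not need the Gaussian component, the class $D$ condition, or
the differentiability and convexity hypotheses of the original statement.
\end{abstract}

\noindent Keywords: L\'evy processes, optimal stopping, hitting time, Laplace
transform, perpetual put.

\section{Introduction}

This paper deals with an optimal stopping problem which arises in Finance when
the owners of a firm choose a liquidation date. For a L\'evy process $X$,
$V=ve^X$ and positive constants $v,r,\alpha,c$, one maximizes
\begin{equation}\label{problem}
\E\left(\int_0^\tau e^{-rs}(\alpha V_s-c)\,ds\right)
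\end{equation}
over all stopping times $\tau$. We assume that $\psi(1)=\ln\E(e^{X_1})<r$.
Write
\begin{equation}\label{LG}
\bar\tau_x=\inf\{t\ge0: X_t\le x\},\qquad
\LL(x)=\E\big(e^{-r\bar\tau_x}\big),\qquad
\GG(x)=\E\big(e^{-r\bar\tau_x+X_{\bar\tau_x}}\big).
\end{equation}
The main result of Dorobantu \cite[Theorems 3.13 and 3.14]{Dor} is that the
smallest optimal stopping time is $\inf\{t\ge0:V_t\le B_c\}$, where
\begin{equation}\label{limit}
B_c=\frac{c(r-\psi(1))}{r\alpha}\,
\lim_{x\uparrow0}\frac{1-\LL(x)}{1-\GG(x)}.
\end{equation}
It is proved there, by means of the Snell envelope, when $X$ has a Gaussian
component and $e^{-rt}V_t$ is of class $D$. If $\GG$ is continuous at $0$, it
is also assumed that $\GG'(0^-)$ exists and is not zero, and that the candidate
value function is strictly convex above the candidate threshold.

We prove the result without these extra hypotheses, in two steps. First, we
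integrate over the level $b$ the expected discount factor at the first passage
of $V$ below $b$. A change of variable shows that a multiple of this integral
dominates the reward for stopping. Optimality and minimality then follow
together, because the first passage after a time $\tau$ cannot precede the
first passage after time $0$ (Proposition~\ref{prop}). Second, we compare the
stopping times $0$ and $\bar\tau_x$ from two starting points. This traps the
ratio in \eqref{limit} between two numbers whose quotient is $e^{-x}$
(Theorem~\ref{main}).

The problem is equivalent to that of the perpetual American put, which has a
large literature. Duffie and Lando \cite{DL} solved \eqref{problem} for a
Brownian motion with drift. Boyarchenko and Levendorski\u{\i} \cite{BL} and Kou
and Wang \cite{KW2} treated the put for particular classes of L\'evy processes.
Mordecki \cite{Mor} solved it for every L\'evy process, in terms of the infimum
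of $X$ up to an independent exponential time, by adapting the random walk
argument of Darling, Liggett and Taylor \cite{DLT}. Our threshold and value
function are his (Remark~\ref{mordecki}). Alili and Kyprianou \cite{AK} gave a
shorter proof, from an identity for the overshoot and a supermartingale
verification. Baurdoux \cite{Bau} combined the same identity with the general
existence theorem for optimal stopping times.

The shortest earlier arguments that we know, and the closest to ours, are those
of Bank and F\"ollmer \cite{BF} and of Christensen, Salminen and Ta
\cite[Theorem 2.4 and Section 3.2]{CST}. Both represent the reward by an
expected running extremum. The former conclude by a pathwise level crossing
principle, the latter by excessivity and optional sampling. Our first step
comes from their idea: it is their comparison of two running extrema, read
level by level instead of time by time. In this form there is no running
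infimum, no exponential time and no supermartingale, and minimality is the
equality case of a deterministic inequality. Moreover, these works do not state
\eqref{limit}. The natural way to it from their threshold is the overshoot
identity \cite[Corollary 2]{AK}, which our second step makes unnecessary. That
step is in the spirit of the Gittins index (see \cite{KM} for L\'evy processes)
and of Christensen and Irle \cite[Section 7.2]{CI}, who obtain the analogue of
\eqref{limit} for random walks by comparing time $0$ with the first ladder
time.

Section~\ref{s2} fixes the notation and Section~\ref{s3} contains the whole
proof. As illustrations, Sections~\ref{s4} and~\ref{s5} recover the explicit
thresholds of \cite{Dor}. The classical results that we use are stated in
Section~\ref{s6}.

\section{Optimal stopping problem}\label{s2}

Let $X$ be a real L\'evy process with c\`adl\`ag paths and $X_0=0$. Its
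Gaussian coefficient $\sigma$ may vanish. Let $(\F_t)$ be its completed
right-continuous natural filtration, and $\Delta$ the set of
$(\F_t)$-stopping times with values in $[0,\infty]$. For $v>0$ we put $V=ve^X$,
and we write $\E_v$ to indicate the starting point. Any quantity which carries
the factor $e^{-r\tau}$ is taken to be $0$ on $\{\tau=\infty\}$; this applies
in particular to \eqref{LG}.

\begin{assumption}\label{hyp}
The constants $r,\alpha,c$ are strictly positive, $\E(e^{X_1})<\infty$, and
$\psi(1)=\ln\E(e^{X_1})<r$.
\end{assumption}

This assumption is in force throughout. We have $\E_v(V_t)=ve^{t\psi(1)}$, and
we set
\[
\delta=r-\psi(1),\qquad K=\frac{c\delta}{r\alpha},\qquad
Y_t=e^{-rt}(K-V_t),\qquad \tau_b=\inf\{t\ge0:V_t\le b\}.
\]

\begin{definition}
A stopping time is \emph{optimal} if it maximizes \eqref{problem} over
$\Delta$. It is the \emph{smallest} optimal stopping time if, in addition, it
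is almost surely less than or equal to every optimal stopping time.
\end{definition}

\section{Optimal stopping time}\label{s3}

We begin, as in \cite{Dor}, by replacing the flow with a terminal reward.

\begin{lemma}\label{reduction}
For every $\tau\in\Delta$, the variable $Y_\tau$ is integrable and
\[
\E_v\left(\int_0^\tau e^{-rs}(\alpha V_s-c)\,ds\right)
=\frac\alpha\delta\,\big(v-K+\E_v(Y_\tau)\big).
\]
Hence $\tau$ is optimal if and only if it maximizes $\E_v(Y_\tau)$.
\end{lemma}

\begin{proof}
We have $\E_v\int_0^\infty e^{-rs}V_s\,ds=v/\delta<\infty$. By the strong
Markov property, $\E_v\int_\tau^\infty e^{-rs}V_s\,ds
=\E_v(e^{-r\tau}V_\tau)/\delta$, which is therefore finite. Subtract, and use
$\int_0^\tau ce^{-rs}ds=\frac\alpha\delta K(1-e^{-r\tau})$.
\end{proof}

The function $\LL$ is nondecreasing and equals $1$ on $[0,\infty[$. For $x<0$,
right-continuity gives $\bar\tau_x>0$, so that $\LL(x)<1$. We define
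\begin{equation}\label{def}
\kappa=\int_0^1\big(1-\LL(\ln y)\big)\,dy\in\,]0,1],\qquad
B_c=\kappa K,\qquad
u(v)=\frac1\kappa\int_0^{B_c}\E_v\big(e^{-r\tau_b}\big)\,db .
\end{equation}
Note that $0\le u\le K$. Theorem~\ref{main} will show that this $B_c$
satisfies \eqref{limit}.

\begin{lemma}\label{majorant}
For every $v>0$ we have $u(v)\ge K-v$, with equality if and only if
$v\le B_c$.
\end{lemma}

\begin{proof}
Since $\E_v(e^{-r\tau_b})=\LL(\ln(b/v))$, the substitution $b=vy$ gives
\[
u(v)=K-\frac v\kappa\int_0^{B_c/v}\big(1-\LL(\ln y)\big)\,dy .
\]
The integrand is strictly positive for $y<1$ and zero for $y\ge1$. So the
integral equals $\kappa$ if $v\le B_c$, and is strictly smaller otherwise.
\end{proof}

\begin{proposition}\label{prop}
For every $v>0$, the smallest optimal stopping time is $\tau_{B_c}$, and
$\max_{\tau\in\Delta}\E_v(Y_\tau)=u(v)$.
\end{proposition}

\begin{proof}
Let $\tau\in\Delta$ and $\tau_b'=\inf\{t\ge\tau:V_t\le b\}$. Using in turn
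Lemma~\ref{majorant}, the strong Markov property at $\tau$ (with Fubini's
theorem), and $\tau_b'\ge\tau_b$, we get
\begin{equation}\label{chain}
\E_v(Y_\tau)\;\le\;\E_v\big(e^{-r\tau}u(V_\tau)\big)
\;=\;\frac1\kappa\int_0^{B_c}\E_v\big(e^{-r\tau_b'}\big)\,db
\;\le\;u(v).
\end{equation}
If $\tau=\tau_{B_c}$, then $V_\tau\le B_c$ on $\{\tau<\infty\}$ by
right-continuity, and $\tau_b'=\tau_b$ for all $b\le B_c$. Both inequalities
are then equalities, so $\tau_{B_c}$ is optimal.

If $\tau$ is any optimal stopping time, the first inequality is an equality.
By Lemma~\ref{majorant}, $V_\tau\le B_c$ almost surely on $\{\tau<\infty\}$,
and therefore $\tau\ge\tau_{B_c}$ almost surely.
\end{proof}

We come to the main result.

\begin{theorem}\label{main}
Under Assumption~\ref{hyp}, the smallest optimal stopping time is
\[
\tau^*(c)=\inf\{t\ge0:V_t\le B_c\},\quad\text{and}\quad
B_c=\frac{c(r-\psi(1))}{r\alpha}\,
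\lim_{x\uparrow0}\frac{1-\LL(x)}{1-\GG(x)}.
\]
The limit always exists. More precisely,
\begin{equation}\label{squeeze}
\kappa\;\le\;\frac{1-\LL(x)}{1-\GG(x)}\;\le\;\kappa e^{-x}
\qquad\text{for every }x<0 .
\end{equation}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop}, only \eqref{squeeze} remains to be proved. The
quantity $\E_v(Y_\tau)$ equals $K-v$ for $\tau=0$, and $K\LL(x)-v\GG(x)$ for
$\tau=\bar\tau_x$. The optimal time $\tau_{B_c}$ is $0$ when $v=B_c$, and it is
$\bar\tau_x$ when $v=B_ce^{-x}$. Comparing the two rewards at these two
starting points gives
\[
B_c\big(1-\GG(x)\big)\;\le\;K\big(1-\LL(x)\big)
\;\le\;B_ce^{-x}\big(1-\GG(x)\big).
\]
Since $\GG(x)\le e^x<1$, we may divide by $K(1-\GG(x))$.
\end{proof}

\begin{remark}
Theorem 3.14 of \cite{Dor} contains two further assertions, which follow at
once. First, if $\GG'(0^-)$ exists, then by \eqref{squeeze} so does
$\LL'(0^-)$, and $\LL'(0^-)=\kappa\,\GG'(0^-)$. Second, if $\sigma>0$, then
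$B_c<K$. Indeed $X_1$ then has an independent Gaussian summand, so
$\LL(x)\ge e^{-r}\PP(X_1\le x)>0$ for every $x$, and $\kappa<1$. Thus all the
conclusions of Theorems 3.13 and 3.14 of \cite{Dor} are established.
\end{remark}

\begin{remark}
The maximum of \eqref{problem} is $w(v)=\frac\alpha\delta(v-K+u(v))$. The
problem may also be started at a time $t$. In the proofs of
Lemma~\ref{reduction} and Proposition~\ref{prop}, take $\tau\ge t$, condition
on $\F_t$, and count integrals and hitting times from $t$. The last term of
\eqref{chain} becomes $e^{-rt}u(V_t)$, so that
\[
\esssup_{\tau\in\Delta,\ \tau\ge t}
\E_v\left(\int_t^\tau e^{-r(s-t)}(\alpha V_s-c)\,ds\,\Big|\,\F_t\right)=w(V_t),
\]
and the smallest maximizer is $\inf\{s\ge t:V_s\le B_c\}$.
\end{remark}

\begin{remark}\label{mordecki}
Here is the link with earlier work; it is not used in the proofs. Let $T$ be an
independent exponential time of rate $r$, and $I=\inf_{s\le T}X_s$. Then
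$\PP(I<x)\le\LL(x)\le\PP(I\le x)$, so \eqref{def} gives $\kappa=\E(e^I)$ and
$u(v)=\E[(K-ve^I/\kappa)^+]$. These are Mordecki's formulas \cite{Mor}. The
inequalities $\tau_b'\ge\tau_b$ correspond to the inequality
$\inf_{[\tau,T]}V\ge\inf_{[0,T]}V$ which underlies \cite{BF,CST}.
\end{remark}

\subsection*{Application to Finance}

Suppose that a firm with assets $V$ earns $\alpha V_t$ and pays a coupon $c$
per unit of time. Its equity is worth $w(v)$, which is the value
$\alpha v/\delta-c/r$ of never liquidating, plus the value
$\frac\alpha\delta u(v)$ of the option to liquidate. By \eqref{def},
\[
\frac\alpha\delta\,u(v)=\frac cr\,\E_v\big(e^{-r\tau_U}\big),
\]
where $U$ is uniform on $]0,B_c[$ and independent of $X$. The option is
therefore worth as much as being released from the coupons when the assets
first fall below a level drawn uniformly under $B_c$.

\section{Examples}\label{s4}

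Only Assumption~\ref{hyp} is required in the examples, and it is enough to know
$\LL$, because
\begin{equation}\label{kappa}
\kappa=1-\int_{-\infty}^0e^x\LL(x)\,dx .
\end{equation}
In particular, if $\LL(x)=\sum_{j=1}^na_je^{\lambda_jx}$ for $x<0$, with all
$\lambda_j>0$, then \eqref{def} gives
\begin{equation}\label{sums}
\kappa=1-\sum_{j=1}^n\frac{a_j}{1+\lambda_j},\qquad
w(v)=\frac{\alpha v}\delta-\frac cr+\frac cr\sum_{j=1}^n
\frac{a_j}{1+\lambda_j}\Big(\frac{B_c}v\Big)^{\lambda_j}
\quad(v\ge B_c).
\end{equation}

\subsection{Brownian motion}\label{bm}

Let $X$ be a standard Brownian motion, $r>\frac12$ and $\lambda=\sqrt{2r}$. For
$x<0$, the martingale $e^{-rt-\lambda X_t}$ is bounded up to $\bar\tau_x$, and
$X_{\bar\tau_x}=x$ on $\{\bar\tau_x<\infty\}$. Hence $\LL(x)=e^{\lambda x}$,
and \eqref{sums} gives
\[
B_c=\frac{c\,(r-\frac12)\sqrt{2r}}{r\alpha\,(1+\sqrt{2r})}.
\]

\subsection{Double exponential jump-diffusion process}\label{kou}

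Let $X_t=mt+\sigma W_t+\sum_{i=1}^{N_t}\xi_i$ with $\sigma>0$. Here $W$ is a
standard Brownian motion, $N$ is a Poisson process of intensity $a>0$, the
$\xi_i$ have density
$p\eta_1e^{-\eta_1y}\ind_{y>0}+q\eta_2e^{\eta_2y}\ind_{y<0}$, and all are
independent. We take $p,q>0$, $p+q=1$, $\eta_1>1$ and $\eta_2>0$. Inserting the
coefficients of Proposition~\ref{kw} in \eqref{sums}, we find
\[
B_c=\frac{c\delta}{r\alpha}\cdot
\frac{\lambda_1\lambda_2(1+\eta_2)}{\eta_2(1+\lambda_1)(1+\lambda_2)},
\]
in agreement with \cite{KW2,Dor}.

\subsection{Exponential jump-diffusion process}

Take $p=1$ and $q=0$ in the preceding model, and let $-\lambda$ be the negative
root of $mz+\frac12\sigma^2z^2+\frac{az}{\eta_1-z}=r$. There are no negative
jumps, so the argument of Section~\ref{bm} gives $\LL(x)=e^{\lambda x}$ for
$x<0$, and
\[
B_c=\frac{c\delta\lambda}{r\alpha(1+\lambda)}.
\]

\subsection{Poisson process}

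Let $X=-N$, where $N$ is a Poisson process of intensity $a$, so that
$\delta=r+a-a/e$. Theorem~\ref{main} applies although $\sigma=0$. For
$-1\le x<0$, the time $\bar\tau_x$ is the first jump time, whence
$\LL(x)=a/(r+a)$ and $\GG(x)=\LL(x)/e$. Thus $\kappa=r/\delta$ and
$B_c=c/\alpha$: one stops as soon as the flow is no longer positive.

\section{Spectrally negative processes}\label{s5}

Suppose that $X$ has no positive jumps and that its paths are not monotone. Put
$\psi(\beta)=\ln\E(e^{\beta X_1})$ for $\beta\ge0$, and let $\Phi(r)$ be the
largest root of $\psi(\beta)=r$.

\begin{proposition}
Under Assumption~\ref{hyp}, the optimal threshold of such a process is
\[
B_c=\frac{c\,(\Phi(r)-1)}{\alpha\,\Phi(r)}.
\]
\end{proposition}

\begin{proof}
Let $\tau_x^-=\inf\{t\ge0:X_t<x\}$. For $y<x$ we have
$\bar\tau_x\le\tau_x^-\le\bar\tau_y$. So $\LL(x)=\E(e^{-r\tau_x^-})$ at every
continuity point of $\LL$, hence almost everywhere. By
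Proposition~\ref{scale}, for $\beta>\Phi(r)$,
\[
\big(\psi(\beta)-r\big)\left(1-\beta\int_{-\infty}^0e^{\beta x}\LL(x)\,dx\right)
=\frac{r\,(\beta-\Phi(r))}{\Phi(r)} .
\]
Both sides are analytic on $]0,\infty[$, so the equality holds at $\beta=1$. By
\eqref{kappa}, it then reads $\delta\kappa=r(\Phi(r)-1)/\Phi(r)$.
\end{proof}

\bigskip
\noindent\textbf{Conclusion}

\medskip
Under Assumption~\ref{hyp} alone, the theorem of \cite{Dor} follows from a
change of variable, the chain \eqref{chain} and two comparisons. There is no
need to distinguish between continuous and smooth fit, and the threshold can be
computed from the Laplace transforms of the hitting times, without the law of
the overshoot.

\section{Appendix}\label{s6}

\subsection{The strong Markov property}

\begin{theorem}[{\cite[Chapter I, Proposition 6]{Ber}}]
Let $\tau\in\Delta$ with $\PP(\tau<\infty)>0$. Conditionally on
$\{\tau<\infty\}$, the process $(X_{\tau+s}-X_\tau)_{s\ge0}$ is independent of
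$\F_\tau$ and has the law of $X$.
\end{theorem}

In other words, given $\F_\tau$ and on $\{\tau<\infty\}$, the process
$(V_{\tau+s})_{s\ge0}$ has the law of $V$ started from $V_\tau$. The equality
in \eqref{chain} holds because $\tau_b'-\tau$ is the time at which this process
first enters $]0,b]$.

\subsection{Results used only in the examples}

\begin{proposition}[{\cite[Lemma 2.1 and Theorem 3.1]{KW1}, applied to $-X$}]
\label{kw}
In the model of Section~\ref{kou}, the equation
\[
mz+\frac{\sigma^2}2z^2
+a\left(\frac{p\eta_1}{\eta_1-z}+\frac{q\eta_2}{\eta_2+z}-1\right)=r
\]
has exactly two negative roots $-\lambda_1$ and $-\lambda_2$, with
$0<\lambda_1<\eta_2<\lambda_2$. For $x<0$,
\[
\LL(x)=\frac{\lambda_2(\eta_2-\lambda_1)}{\eta_2(\lambda_2-\lambda_1)}\,
e^{\lambda_1x}
+\frac{\lambda_1(\lambda_2-\eta_2)}{\eta_2(\lambda_2-\lambda_1)}\,
e^{\lambda_2x}.
\]
\end{proposition}

\begin{proposition}[{\cite[Theorem 8.1]{Kyp}}]\label{scale}
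In the setting of Section~\ref{s5}, there is a continuous function
$W^{(r)}\ge0$ on $[0,\infty[$ such that
$\int_0^\infty e^{-\beta y}W^{(r)}(y)\,dy=1/(\psi(\beta)-r)$ for
$\beta>\Phi(r)$. For $x<0$,
\[
\E\big(e^{-r\tau_x^-}\big)
=1+r\int_0^{-x}W^{(r)}(y)\,dy-\frac r{\Phi(r)}\,W^{(r)}(-x).
\]
\end{proposition}

\end{document}
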